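\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\bl}{\beta_{\rm lin}}
\newcommand{\ba}{\beta_{\rm lin}^{\rm all}}

\begin{document}
\title{Compound Secure Groupcast at Minimum Key Storage:\\ The Broadcast Bandwidth of Linear Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compound secure groupcast, keys are assigned to $K$ receivers so that a message can later be broadcast to any $N$ of them, while each of the other $M=K-N$ receivers individually learns nothing. We study the minimum broadcast bandwidth $\beta$ when every key is only as long as the message, a problem left open by Sun for $N\ge3$, $M\ge2$.

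For linear schemes, over any finite field and of any dimension, we show for all such $N,K$ that the minimum is at most, and within $1/3$ of,
\[
\min\Big(M+1,\; N-\frac{(N-1)(N-2)}{K+\max(N,M)-2}\Big).
\]
In particular, MDS keys become optimal among linear schemes at $N=\frac{1+\sqrt5}{2}M+O(1)$. When the same keys must serve qualified sets of every size, we find the linear optimum exactly for every $K\ge3$; it grows as $(\sqrt2-1)K$. In this second setting we also prove $\beta\ge K/{\rm e}-O(1)$ for non-linear schemes whose keys have exactly the message length and whose broadcast uses no keys other than those of the qualified receivers.
\end{abstract}

\allowdisplaybreaks
\section{Introduction}
A one-time pad needs a key as long as the message. Suppose that each of $K$ receivers stores just this much, and that the transmitter learns only afterwards which $N$ receivers should get the message. How long must the broadcast be, if each of the other $M=K-N$ receivers is to learn nothing? This is the minimum key storage extreme point of the compound secure groupcast problem of Sun \cite{Sun_Compound}, which concerns the tradeoff between key storage $\alpha$ and broadcast bandwidth $\beta$, both measured per message symbol.

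The extreme point $\beta=1$ is settled in \cite{Sun_Compound}. At $\alpha=1$, two general schemes are given there.
\begin{itemize}
\item Independent keys achieve $\beta=N$, with one encryption for each qualified receiver.
\item MDS keys achieve $\beta=M+1$, by sending the message along a direction that all eavesdropping keys annihilate.
\end{itemize}
The better of the two is optimal when $N=2$ or $M=1$. For $(N,K)=(3,5)$, the optimum is shown to lie between $2.5$ and $2.9$, so that better keys exist. These results leave open how much can be gained, which keys gain it, and even whether the bandwidth must grow with $N$ and $M$.

We answer these questions for linear schemes, a class that includes all schemes of \cite{Sun_Compound}, and give a partial answer for non-linear schemes.
\begin{itemize}
\item For all $N\ge3$ and $M\ge2$, we determine the optimal linear bandwidth to within an additive $1/3$ (Theorem \ref{thm:main}). For example, at $K=2N$ it is $2N/3+O(1)$, compared with $N$ above. Independent keys are never optimal for $N\ge3$. MDS keys are exactly optimal among linear schemes once $N/M$ passes a threshold that tends to the golden ratio (Corollary \ref{cor:mds}).
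\item When the qualified set may have any size, as is usual in broadcast encryption \cite{Fiat_Naor}, we determine the optimal linear bandwidth exactly. It is $(\sqrt2-1)K+O(1)$ (Theorem \ref{thm:all}).
\item In the latter setting, non-linear schemes need bandwidth $K/{\rm e}-O(1)$, provided that the keys have exactly the message length and the encoder does not look at the eavesdropping keys (Theorem \ref{thm:nl}). Within this class our scheme is asymptotically optimal to within a factor of $1.13$.
\end{itemize}
We do not determine the optimum over unrestricted non-linear schemes.

{\it Notation: We write $[a:b]=\{a,\dots,b\}$. For $\cS\subset[1:K]$, the complement is $\cS^c$, and $\cS+k$, $\cS-k$ stand for $\cS\cup\{k\}$, $\cS\backslash\{k\}$. For random variables, $Z_\cS=(Z_k)_{k\in\cS}$. For subspaces, $\sZ_\cS=\sum_{k\in\cS}\sZ_k$. The base of the natural logarithm is ${\rm e}$.}

\section{Problem Statement}
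We follow the model of \cite{Sun_Compound}. Receiver $k\in[1:K]$ is given a key $Z_k$ of $L_Z$ symbols from a finite field $\F$, and the transmitter knows all keys. The message $W$ is uniform over $\F^{L_W}$ and independent of $(Z_1,\dots,Z_K)$. Entropy is measured in $|\F|$-ary units. For a qualified set $\cQ$, the transmitter broadcasts a signal $X_\cQ$ of $L_X$ symbols, which must satisfy
\begin{align}
\mbox{[Correctness]}\quad & H(W|X_\cQ,Z_q)=0,\quad\forall q\in\cQ,\label{corr}\\
\mbox{[Security]}\quad & I(W;X_\cQ,Z_e)=0,\quad\forall e\in\cQ^c.\label{sec}
\end{align}
Key storage is $\alpha=L_Z/L_W$ and broadcast bandwidth is $\beta=L_X/L_W$. Every scheme has $\alpha\ge1$. In the {\em $N$ of $K$ setting}, $\cQ$ ranges over all sets of size $N$. In the {\em all sizes setting}, $\cQ$ ranges over all non-empty proper subsets of $[1:K]$.

A scheme is {\em linear} if there are matrices such that
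\begin{equation}
Z_k={\bf H}_k{\bf s},\qquad X_\cQ={\bf V}_\cQ{\bf s}+{\bf G}_\cQ W,\label{lin}
\end{equation}
where ${\bf s}$ is a uniform column vector independent of $W$. It may include private randomness of the transmitter. The field and all dimensions are arbitrary. Let $\bl(N,K)$ be the least $\beta$ such that $(1,\beta)$ lies in the closure of the pairs achieved by linear schemes in the $N$ of $K$ setting. Define $\ba(K)$ in the same way for the all sizes setting.

\section{Results}
We first describe the geometric problem behind the linear results. An {\em arrangement} is a tuple of subspaces $\sZ_1,\dots,\sZ_K$ of one vector space, all of the same dimension $L\ge1$. It is {\em admissible} if for every qualified set $\cQ$,
\begin{equation}
\sZ_q\cap\sU_\cQ=0\quad\forall q\in\cQ,\qquad\mbox{where }\ \sU_\cQ=\sum_{e\notin\cQ}(\sZ_e\cap\sZ_\cQ).\label{adm}
\end{equation}
The next lemma specializes the linear feasibility conditions of \cite[Section 4]{Sun_Linear} to $\alpha=1$. It is proved in Section \ref{sec:prelim}.

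\begin{lemma}\label{lem:red}
In either setting, the optimal linear bandwidth at $\alpha=1$ is the infimum of $\max_\cQ\dim(\sZ_\cQ)/L$ over admissible arrangements over finite fields.
\end{lemma}

Bandwidth is therefore saved through linear dependencies among the qualified keys, and the problem is to find how many dependencies (\ref{adm}) allows.

\subsection{Any $N$ of $K$ Receivers}
\begin{theorem}\label{thm:main}
{\normalfont[Linear Bandwidth for Minimum $\alpha$]}
Let $N\ge3$, $M=K-N\ge2$ and $\lambda=K+\max(N,M)-2$. Then
\begin{equation}
\min\Big(M+1,\,N-\frac{(N-1)(N-2)}{\lambda-2}\Big)\le\bl(N,K)\le\min\Big(M+1,\,N-\frac{(N-1)(N-2)}{\lambda}\Big).\label{main}
\end{equation}
The two sides differ by less than $1/3$. If $N\le M$, the lower bound holds with $\lambda-1$ in place of $\lambda-2$, and the difference is then less than $1/9$. Moreover, $\bl(3,5)=8/3$.
\end{theorem}

Consequently, as $K\to\infty$ with $N/K\to\nu\in(0,1)$,
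\begin{equation}
\frac{\bl(N,K)}{K}\longrightarrow
\begin{cases}
2\nu(1-\nu)/(2-\nu), & \nu\le\frac12,\\
\nu/(1+\nu), & \frac12\le\nu\le\frac{\sqrt5-1}{2},\\
1-\nu, & \nu\ge\frac{\sqrt5-1}{2}.
\end{cases}
\end{equation}

\begin{corollary}\label{cor:mds}
{\normalfont[Linear Optimality of MDS Keys]}
Let $N\ge3$ and $M\ge2$. Then $\bl(N,K)=M+1$ if $(N-M-1)(N-2)\ge M(M-1)$, and $\bl(N,K)<M+1$ if $(N-M-1)N<M(M-1)$. For each $M$, at most one $N$ satisfies neither condition. The transition occurs at $N=\frac{1+\sqrt5}{2}M+O(1)$.
\end{corollary}

The proofs are in Section \ref{sec:main}. The ideas are as follows.

For the achievability, we design the dependencies first and obtain the keys from them. The dependencies are the cycles of the complete graph on the receivers. A violation of (\ref{adm}) would be a cycle through one qualified receiver and some eavesdropping receivers that uses no edge between two eavesdropping receivers, and there is no such cycle. We then shorten each key by a generic quotient, as far as possible without creating new dependencies among $\max(N,M)+1$ receivers.

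For the converse, we show that dependencies reproduce themselves. If a few keys are dependent, then the overlap of one key with $j$ other keys must keep increasing with $j$, at a rate that we bound by exchanging receivers one at a time (Lemma \ref{lem:three}). The overlap cannot exceed the key itself, and the overlaps of $M$ receivers with $N-1$ keys must be independent. These two limits give the regimes $N>M$ and $N\le M$.

\begin{example}
Let $N=3$, $K=5$, where no shortening is needed. Take a uniform bit $s_{ij}=s_{ji}$ for each of the $10$ pairs of receivers, independently. The key $Z_k$ consists of the differences among the four bits $s_{kj}$, so $L_Z=3$. For $\cQ=\{1,2,3\}$ and $W=(W_1,W_2,W_3)$, set
\begin{gather*}
x_{12}=s_{12}+W_1,\quad x_{13}=s_{13}+W_2,\quad x_{23}=s_{23}+W_1+W_2,\\
x_{q4}=s_{q4}+W_3,\quad x_{q5}=s_{q5},\quad q\in\cQ.
\end{gather*}
Broadcast the differences among these nine bits, so $L_X=8$. Receivers $1$, $2$ and $3$ obtain $(W_1,W_2,W_3)$, $(W_1,W_1+W_2,W_3)$ and $(W_2,W_1+W_2,W_3)$, respectively. The view of Receiver $4$ is a function of the nine $x$ bits and $s_{45}+W_3$, which are jointly independent of $W$. The same holds for Receiver $5$ with $s_{45}$. The other qualified sets are symmetric, so $\beta=8/3$.
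\end{example}

\subsection{Qualified Sets of All Sizes}
The keys of Theorem \ref{thm:main} depend on $N$. If one assignment must work for every $N$, the answer is exact.

\begin{theorem}\label{thm:all}
{\normalfont[Linear Bandwidth for All Sizes]}
For every $K\ge3$,
\begin{equation}
\ba(K)=\min_{L\in\{1,2,\dots\}}\Big(L+\frac1L\binom{K-1}{2}\Big)-K+3=(\sqrt2-1)K+O(1).\label{all}
\end{equation}
\end{theorem}

For $K=3,4,5,6,7$ the values are $2,\,5/2,\,3,\,10/3,\,15/4$. The proof is in Section \ref{sec:all}. The keys are spaces of quadratic forms, related to those of Blom \cite{Blom}. In general they violate (\ref{adm}), but only in a space of small dimension, which we remove by adding generic randomness. The converse is an explicit weighted sum of dimension inequalities for different sizes of $\cQ$.

\subsection{Non-linear Schemes with Local Encoding}
Call the encoding {\em local} if $I(X_\cQ;Z_{\cQ^c}|W,Z_\cQ)=0$ for every qualified set. That is, the signal is computed from the message, the qualified keys and private randomness. The schemes that we obtain from Lemma \ref{lem:red} are local.

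\begin{theorem}\label{thm:nl}
{\normalfont[Non-linear Converse]}
In the all sizes setting with $K\ge3$, every scheme with $L_Z=L_W$ and local encoding, linear or not, satisfies
\begin{equation}
\beta\ \ge\ 1+\max_{m\in[1:K-2]}\ m\sum_{i=m}^{K-2}\frac1i\ \ge\ \frac{K}{\rm e}-O(1).\label{nl}
\end{equation}
\end{theorem}

The proof, in Section \ref{sec:nl}, resamples the keys along a chain of nested qualified sets.

\section{Related Work}
The closest work is \cite{Sun_Compound}, whose model and MDS scheme we use. Its example with joint key size $2.5$ for $(N,K)=(2,4)$ already shows that keys can be pairwise independent and partly dependent in triples. Secure groupcast with given keys is studied in \cite{Sun_Shared,Sun_Linear}. The latter paper gives the linear feasibility conditions. It also shows that generic keys support a message as long as a key when the joint key size is at least $\min(N,M)+1$ times the key size.

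In cryptography the problem is known as one-time broadcast encryption \cite{Berkovits,Fiat_Naor,Stinson}, here against coalitions of size one. Tradeoffs between storage and communication are constructed in \cite{BFS,GMP,WS}, and combinatorial lower bounds for schemes built from sets of establishment keys appear in \cite{LS}. Against single eavesdroppers, the schemes of \cite{BFS} achieve $(\alpha,\beta)=(N/(N-\ell+1),N/\ell)$ for $\ell\in[1:N]$. They give $\beta=N$ at $\alpha=1$, but bounded bandwidth for every fixed $\alpha>1$. Constant rates are also known for the related problem of conditional disclosure of long secrets \cite{AA}. The growth in bandwidth that we prove is thus specific to storage close to the minimum.

Our linear converses use intersections of subspaces, as is common for linear rank inequalities \cite{DFZ} and linear secret sharing \cite{FKMP}. The resampling in Theorem \ref{thm:nl} is an iterated form of the copy technique of Zhang and Yeung \cite{ZY}.

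\section{Proofs}
We repeatedly use the fact that finitely many non-zero polynomials are simultaneously non-zero at some point over a large enough finite field \cite{Schwartz}. Extending the field preserves dimensions and admissibility.

\subsection{Proof of Lemma \ref{lem:red} and Preliminaries}\label{sec:prelim}
Take an admissible arrangement of spaces of row vectors, and let $Z_k$ consist of ${\bf z}{\bf s}$ for ${\bf z}$ in a basis of $\sZ_k$. Fix $\cQ$. By (\ref{adm}), each $\sZ_q$ embeds in $\sZ_\cQ/\sU_\cQ$. Hence, over a large field, some linear map $\phi:\sZ_\cQ\to\F^{1\times L}$ vanishes on $\sU_\cQ$ and is bijective on every $\sZ_q$, $q\in\cQ$. Set $L_W=L$ and broadcast ${\bf z}{\bf s}+\phi({\bf z})W$ for ${\bf z}$ in a basis of $\sZ_\cQ$.

Receiver $q$ learns $\phi({\bf z})W$ for all ${\bf z}\in\sZ_q$, and so learns $W$. For $e\notin\cQ$, the map $\phi$ vanishes on $\sZ_e\cap\sZ_\cQ$, so it extends to a map ${\bf z}\mapsto{\bf z}\Phi_e$ on the whole space that vanishes on $\sZ_e$. Then $(X_\cQ,Z_e)$ is a function of ${\bf s}+\Phi_eW$, which is independent of $W$. This scheme has $\alpha=1$ and $\beta=\max_\cQ\dim(\sZ_\cQ)/L$.

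Conversely, take a linear scheme (\ref{lin}). Let $\sZ'_k$ and $\sX_\cQ$ be the row spaces of ${\bf H}_k$ and ${\bf V}_\cQ$. By (\ref{sec}), the map $\phi_\cQ({\bf u}{\bf V}_\cQ)={\bf u}{\bf G}_\cQ$ is well defined on $\sX_\cQ$ and vanishes on $\sX_\cQ\cap\sZ'_e$ for $e\notin\cQ$. By (\ref{corr}), for $q\in\cQ$ it is injective on some $L_W$ dimensional subspace $\sZ_{q,\cQ}\subset\sX_\cQ\cap\sZ'_q$. This subspace has codimension at most $L_Z-L_W$ in $\sZ'_q$. For $\alpha$ close to $1$ we may therefore choose
\[
\sZ_q\subset\bigcap_{\cQ\ni q}\sZ_{q,\cQ}\quad\mbox{of dimension}\quad L=L_W-2^K(L_Z-L_W).
\]
Now $\sZ_\cQ\subset\sX_\cQ$, and $\phi_\cQ$ vanishes on $\sU_\cQ$ and is injective on $\sZ_q$. So the arrangement is admissible and $\dim\sZ_\cQ\le L_X$. Since $L/L_W\to1$ as $\alpha\to1$, the lemma follows.\hfill\QED

\paragraph{Relations and conflicts.}
A {\em relation} of an arrangement is a tuple $\sigma=(\sigma_1,\dots,\sigma_K)$ with $\sigma_k\in\sZ_k$ and $\sum_k\sigma_k=0$. The relations supported on $\cT$ form a space of dimension $|\cT|L-\dim\sZ_\cT$.

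Let $\cS,\cE$ be disjoint and $q\in\cS$. An {\em $(\cS,q,\cE)$-conflict} is a relation supported on $\cE+q$ with $\sigma_e\in\sZ_\cS$ for all $e\in\cE$. Note that $\sigma_e\in\sZ_\cS$ holds exactly when some relation supported on $\cS+e$ has $e$-component $\sigma_e$.

\begin{lemma}\label{lem:conf}
(i) If every $(\cQ,q,\cQ^c)$-conflict is zero, for all qualified $\cQ$ and $q\in\cQ$, then the arrangement is admissible.

(ii) In an admissible arrangement every $(\cS,q,\cE)$-conflict is zero, provided that $|\cS|\le N-1$ and $|\cE|\le M$ in the $N$ of $K$ setting, or that $|\cE|\ge2$ in the all sizes setting.
\end{lemma}

{\it Proof:} A non-zero vector of $\sZ_q\cap\sU_\cQ$ gives a non-zero conflict, which proves (i). For (ii), choose a qualified set $\cQ\supset\cS$ disjoint from $\cE$. Then $\sigma_q=-\sum_e\sigma_e\in\sU_\cQ$, so $\sigma_q=0$. Next, for $e_0\in\cE$, choose a qualified set $\cQ'\supset\cS+e_0$ disjoint from $\cE-e_0$. Then $\sigma_{e_0}=-\sum_{e\ne e_0}\sigma_e\in\sU_{\cQ'}$, so $\sigma_{e_0}=0$.\hfill\QED

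\paragraph{Averages.}
For an admissible arrangement, let $h(n)$ be the average of $\dim(\sZ_\cS)/L$ over $|\cS|=n$, and put
\begin{equation}
r(n)=n-h(n),\qquad y(n)=r(n+1)-r(n).\label{avg}
\end{equation}
Thus $Lr(n)$ is the average dimension of the relations on $n$ receivers, and $Ly(n)$ is the average of $\dim(\sZ_k\cap\sZ_\cS)$ over $|\cS|=n$, $k\notin\cS$. By (\ref{adm}), any two key spaces meet trivially, so $r(1)=r(2)=y(1)=0$.

\paragraph{Circulations.}
A {\em circulation on $\cT$} is an array $a(k,j)$, $k,j\in[1:K]$, that vanishes outside $\cT\times\cT$ and satisfies
\[
a(k,k)=0,\qquad a(k,j)=-a(j,k),\qquad\textstyle\sum_ja(k,j)=0.
\]
Let $\sC_\cT$ be the space of these arrays. With entries in $\F$ and $\cT\neq\emptyset$, it is the cycle space of a complete graph and has dimension $\binom{|\cT|-1}{2}$. With entries in $\F^2$ the dimension doubles. In both cases, for $q\in\cQ$ and $\cE=\cQ^c$,
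\begin{equation}
\sC_{\cE+q}\cap\sum_{e\in\cE}\sC_{\cQ+e}=0.\label{star}
\end{equation}
Indeed, an array in the sum vanishes on $\cE\times\cE$. If it also lies in $\sC_{\cE+q}$, the row sum at each $e\in\cE$ forces $a(e,q)=0$.

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:mds}}\label{sec:main}
\subsubsection{Achievability}
Bandwidth $M+1$ is achieved by the MDS keys of \cite[Theorem 3]{Sun_Compound}: $K$ lines in $\F^{M+1}$, any $M+1$ of them independent, satisfy (\ref{adm}). We now achieve the second term of (\ref{main}).

Let $\mu=\min(N,M)$. Let $\mathsf{A}_k$ be the space of functions from $[1:K]-k$ to $\F^2$ whose values sum to zero. It has dimension $2(K-2)$. We claim that over a large field there are subspaces $\Gamma_k\subset\mathsf{A}_k$ of dimension $\mu-2$ with the following property.
\begin{quote}
$(*)$ If $|\cA|\ge\mu-1$, and $\gamma_k\in\Gamma_k$, $k\in\cA$, satisfy $\gamma_k(j)+\gamma_j(k)=0$ for all distinct $j,k\in\cA$, then all these $\gamma_k$ are zero.
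\end{quote}
This is trivial for $\mu=2$. For $\mu\ge3$ it suffices to treat $|\cA|=\mu-1$, since a larger set is covered by such subsets. Let $\Gamma_k$ be spanned by $\mu-2$ undetermined vectors of $\mathsf{A}_k$. The equations in $(*)$ form a square linear system of size $(\mu-1)(\mu-2)$ in the coefficients of the $\gamma_k$. Its determinant is a polynomial in the spanning vectors.

To see that this polynomial is non-zero, fix $o\notin\cA$ and index the spanning vectors of $\Gamma_k$, $k\in\cA$, by $j\in\cA-k$. Let vector $j$ take the value ${\bf u}$ at $j$, the value $-{\bf u}$ at $o$, and zero elsewhere, where ${\bf u}=(1,0)$ if $k<j$ and ${\bf u}=(0,1)$ if $k>j$. The matrix of the system is then a permutation matrix. So over a large field, one choice makes the determinants non-zero for all $\cA$. This gives $(*)$, and also $\dim\Gamma_k=\mu-2$.

Row $k$ of an $\F^2$-valued circulation lies in $\mathsf{A}_k$. Reducing each row modulo $\Gamma_k$ defines a map
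\[
\pi:\sC_{[1:K]}\to\bigoplus_k\mathsf{A}_k/\Gamma_k .
\]
Applying $(*)$ to the rows indexed by $\cA=\cT^c$, we find that
\begin{equation}
\mbox{if $|\cT|\le\max(N,M)+1$ and $\pi(a)$ is supported on $\cT$, then $a\in\sC_\cT$.}\label{supp}
\end{equation}
In particular, $\pi$ is injective, and no non-zero $\pi(a)$ is supported on one receiver. Let $\sZ_k$ be the image of the $k$-th summand in $(\bigoplus_k\mathsf{A}_k/\Gamma_k)/{\rm im}\,\pi$. This is an arrangement with relation space ${\rm im}\,\pi$ and
\[
L=2(K-2)-(\mu-2)=\lambda.
\]

Consider a $(\cQ,q,\cE)$-conflict $\sigma$ with $|\cQ|=N$, $\cE=\cQ^c$. By (\ref{supp}), $\sigma=\pi(a)$ with $a\in\sC_{\cE+q}$. Likewise, for each $e\in\cE$ there is $a^e\in\sC_{\cQ+e}$ such that $\pi(a^e)$ has $e$-component $\sigma_e$. Then $\pi(a-\sum_ea^e)$ is supported on $\cQ$, so $a-\sum_ea^e\in\sC_\cQ$. Hence $a\in\sum_e\sC_{\cQ+e}$, and $a=0$ by (\ref{star}). The arrangement is admissible by Lemma \ref{lem:conf}.

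Finally, the relations supported on $\cQ$ are $\pi(\sC_\cQ)$, so
\[
\dim\sZ_\cQ=N\lambda-(N-1)(N-2).
\]
Lemma \ref{lem:red} gives the upper bound in (\ref{main}).

\subsubsection{Converse}
By Lemma \ref{lem:red}, it suffices to bound $h(N)$ from below for every admissible arrangement.

\begin{lemma}\label{lem:three}
An admissible arrangement for the $N$ of $K$ setting satisfies
\begin{align}
h(N-1)&\ge1+My(N-1),\label{iA}\\
r(M+1)&\le(M-1)\big(1-y(N-1)\big),\label{iB}\\
r(m+1)&\le\binom m2\big(y(j+1)-y(j)\big),\quad m\in[2:M],\ j\in[m-1:N-1].\label{iC}
\end{align}
\end{lemma}

{\it Proof:} Choose at random disjoint sets with $|\cS|=N-1$, $|\cE|=M$, and $q\in\cS$. Lemma \ref{lem:conf} says that the subspaces $\sZ_q$ and $\sZ_e\cap\sZ_\cS$, $e\in\cE$, of $\sZ_\cS$ are independent. Averaging gives (\ref{iA}).

Next choose $e_0\in\cE$ at random. Map a relation supported on $\cE+q$ to its components in $\bigoplus_{e\in\cE-e_0}\sZ_e/(\sZ_e\cap\sZ_\cS)$. For a relation in the kernel, all components other than $\sigma_{e_0}$ lie in $\sZ_\cS$. So does $\sigma_{e_0}$, since the components sum to zero. The relation is then a conflict, hence zero. Averaging gives (\ref{iB}).

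For (\ref{iC}), choose distinct receivers $q,e_1,\dots,e_m,f_1,\dots,f_{j-1}$ uniformly at random. Define
\[
\cS_i=\{q\}\cup\{e_{i+1},\dots,e_m\}\cup\{f_1,\dots,f_{j-1-m+i}\},\quad i\in[2:m],\qquad\cS_1=\cS_2+e_2.
\]
For $i\ge2$ we have $|\cS_i|=j$ and $\cS_{i-1}\subset\cS_i+e_i$. Let $\sR_i$ be the space of relations supported on $\cT=\{q,e_1,\dots,e_m\}$ all of whose components lie in $\sZ_{\cS_i}$. Since $\cS_1\supset\cT-e_1$, the space $\sR_1$ contains every relation supported on $\cT$. By Lemma \ref{lem:conf}, $\sR_m=0$. For $i\in[2:m]$, taking components defines a map
\[
\sR_{i-1}\longrightarrow\bigoplus_{l=1}^{i-1}\frac{\sZ_{e_l}\cap\sZ_{\cS_i+e_i}}{\sZ_{e_l}\cap\sZ_{\cS_i}}.
\]
For a relation in its kernel, the components at $e_1,\dots,e_{i-1}$ lie in $\sZ_{\cS_i}$. So do those at $q,e_{i+1},\dots,e_m\in\cS_i$, and therefore so does the one at $e_i$. The kernel is thus contained in $\sR_i$, and
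\[
\mathbb{E}[\dim\sR_{i-1}-\dim\sR_i]\le(i-1)L\big(y(j+1)-y(j)\big).
\]
Summing over $i\in[2:m]$ proves (\ref{iC}).\hfill\QED

\begin{lemma}\label{lem:quad}
For $1\le n\le\min(N,M)$, we have $r(n+1)\le\frac n2\,y(n)$.
\end{lemma}

\begin{remark}
Lemma \ref{lem:quad} says that, in this range, the number of dependencies grows at least quadratically with the number of keys. Circulations meet it with equality.
\end{remark}

{\it Proof:} For $n=1$ both sides are zero. For $n\ge2$, use induction and (\ref{iC}) with $m=n$, $j=n-1$:
\[
r(n+1)=r(n)+y(n)\le\frac{n-1}{2}\bigg(y(n)-\frac{r(n+1)}{\binom n2}\bigg)+y(n)=\frac{n+1}{2}y(n)-\frac{r(n+1)}{n}.
\]
Rearranging gives the claim.\hfill\QED

\paragraph{The case $N\le M$.}
By (\ref{avg}), inequality (\ref{iA}) reads $r(N)+(M-1)y(N-1)\le N-2$. Lemma \ref{lem:quad} gives $y(N-1)\ge2r(N)/(N-1)$. Therefore
\[
N-h(N)=r(N)\le\frac{(N-1)(N-2)}{N+2M-3}=\frac{(N-1)(N-2)}{\lambda-1}.
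\]
Since $\lambda\ge3N-2$, the gap to the upper bound is $(N-1)(N-2)/(\lambda(\lambda-1))<1/9$.

\paragraph{The case $N>M$.}
Put $D=N-M-1$, so that $\lambda=2D+3M$, and put $\rho=r(M+1)/\binom M2\ge0$. By (\ref{iB}), $1-y(N-1)\ge M\rho/2$. By (\ref{iC}) with $m=M$, $y(j+1)-y(j)\ge\rho$ for $j\in[M:N-2]$. Hence
\begin{equation}
1-y(N-1-i)\ge(M/2+i)\rho,\qquad i\in[0:D].\label{tail}
\end{equation}
Lemma \ref{lem:quad} gives $y(M)\ge(M-1)\rho$. Adding this to (\ref{tail}) at $i=D$ yields $\rho\le2/(\lambda-2)$. Also by (\ref{tail}),
\begin{equation}
h(N)=h(M+1)+\sum_{i=0}^{D-1}\big(1-y(N-1-i)\big)\ge M+1+\frac\rho2\big(D(N-2)-M(M-1)\big).\label{hN}
\end{equation}
The right side is affine in $\rho$, so it is at least the smaller of its values at $\rho=0$ and $\rho=2/(\lambda-2)$. Direct expansion shows that
\begin{align}
N-\frac{(N-1)(N-2)}{\lambda-2}&=M+1+\frac{D(N-2)-M(M-1)}{\lambda-2},\label{id1}\\
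N-\frac{(N-1)(N-2)}{\lambda}&=M+1+\frac{DN-M(M-1)}{\lambda}.\label{id2}
\end{align}
The lower bound in (\ref{main}) follows from (\ref{hN}) and (\ref{id1}).

If the two sides of (\ref{main}) differ, then $D(N-2)<M(M-1)$, so $N-1<2M$. Then $\lambda>\frac52(N-1)$ and $\lambda-2>\frac52(N-2)$. The difference is at most $2(N-1)(N-2)/(\lambda(\lambda-2))<8/25<1/3$.

\paragraph{The case $(N,K)=(3,5)$.}
Let $q\in\cQ$ and $\cQ^c=\{e,e'\}$. If a relation on $\{q,e,e'\}$ has $\sigma_e\in\sZ_\cQ$, then also $\sigma_{e'}\in\sZ_\cQ$. So $\sigma_q=0$ by (\ref{adm}), and $\sigma=0$ because $r(2)=0$. Averaging gives $r(3)\le1-y(3)$. On the other hand, $y(2)=r(3)$, so (\ref{iC}) with $m=j=2$ gives $y(3)\ge2r(3)$. Thus $r(3)\le1/3$ and $h(3)\ge8/3$, which matches the upper bound. This completes the proof of Theorem \ref{thm:main}.

\paragraph{Proof of Corollary \ref{cor:mds}.}
For $N\le M$, only the second condition holds, and $\bl\le N<M+1$. For $N>M$, both implications follow from (\ref{main}), (\ref{id1}) and (\ref{id2}). If the second condition fails at $N$, then the first holds from $N+1$ on, because $(N-M)(N-1)>(N-M-1)N$. Solving either quadratic locates the transition.\hfill\QED

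\subsection{Proof of Theorem \ref{thm:all}}\label{sec:all}
Put $\Lambda=\binom{K-1}{2}$. The minimum in (\ref{all}) is attained at the least positive integer $\ell$ with $\ell(\ell+1)\ge\Lambda$. Put $b=K-1-\ell$. Then $1\le b\le\ell$: the integer $K-2$ satisfies the defining inequality, while $K-1\ge2\ell+1$ would give $\Lambda>\ell(\ell+1)$. We have
\begin{equation}
2\Lambda=b(b-1)+2b\ell+\ell(\ell-1),\label{Lam}
\end{equation}
and the value claimed in (\ref{all}) is $B^*=\Lambda/\ell+2-b$. Since $\ell=\sqrt\Lambda+O(1)$, it equals $(\sqrt2-1)K+O(1)$.

\subsubsection{Achievability}
Choose distinct $v_1,\dots,v_K\in\F$ and define linear forms $p_k=x_0+v_kx_1+\dots+v_k^\ell x_\ell$ in formal variables. Any $\ell+1$ of them are independent. Let $\mathsf{P}$ be the span of $x_1,\dots,x_\ell$. We start from the arrangement $p_1\mathsf{P},\dots,p_K\mathsf{P}$ of spaces of quadratic forms. Its relation space is
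\[
\sR^0=\Big\{(g_1,\dots,g_K)\in\mathsf{P}^K:\ \sum_kp_kg_k=0\Big\}.
\]
The spaces $p_k\mathsf{P}$ span all quadratic forms with no $x_0^2$ term, so $\dim\sR^0=K\ell-\binom{\ell+2}{2}+1$.

For an $\F$-valued circulation $a$, define $\pi(a)\in\sR^0$ by $g_k=\sum_ja(k,j)p_j$. We claim that every relation supported on $\cT$ lies in $\pi(\sC_\cT)$.

If $|\cT|\le\ell+1$, extend the $p_k$, $k\in\cT$, to a system of variables. Comparing coefficients in $\sum_kp_kg_k=0$ shows that $g_k=\sum_{j\in\cT}a(k,j)p_j$, with $a(k,k)=0$ and $a(k,j)=-a(j,k)$. The row sums vanish because $g_k$ has no $x_0$ term.

If $|\cT|>\ell+1$, pick distinct $k,o\in\cT$ and write $g_k=\sum_{j\in\cT-k}c_jp_j$. Again $\sum_jc_j=0$. Sending $c_j$ around the triangle $k\to j\to o\to k$, for each $j\in\cT\backslash\{k,o\}$, gives a circulation on $\cT$ whose row $k$ is $(c_j)$. Subtracting its image leaves a relation supported on $\cT-k$. The claim follows by induction.

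In particular, $\pi$ maps onto $\sR^0$, and its kernel has dimension
\[
\Delta=\Lambda-\dim\sR^0=\binom b2.
\]
Fix $\cQ$, $q\in\cQ$ and $\cE=\cQ^c$. A $(\cQ,q,\cE)$-conflict is a sum of relations supported on the sets $\cQ+e$, since subtracting the relations that match its $e$-components leaves a relation on $\cQ$. By the claim, all these conflicts lie in
\[
\pi(\sC_{\cE+q})\cap\pi\Big(\sum_{e\in\cE}\sC_{\cQ+e}\Big).
\]
By (\ref{star}), this space has dimension at most $\dim\ker\pi=\Delta$.

Over a large field, choose a linear map $\sR^0\to\F^\Delta$ that is injective on each of these finitely many spaces, and let $\sR$ be its kernel. Let $\sZ_k$ be the image of the $k$-th summand in $\mathsf{P}^K/\sR$. This arrangement has $L=\ell$ and relation space $\sR\subset\sR^0$. Each of its $(\cQ,q,\cQ^c)$-conflicts is a conflict of the original arrangement that lies in $\sR$, and so is zero. By Lemma \ref{lem:conf}, it is admissible. Its total dimension is at most
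\[
\binom{\ell+2}{2}-1+\Delta=\Lambda+\ell(2-b)=\ell B^*,
\]
by (\ref{Lam}). Lemma \ref{lem:red} gives $\ba(K)\le B^*$.

\subsubsection{Converse}
Take an admissible arrangement. Put $B=h(K-1)$ and $\delta(m)=B-h(K-m)\ge0$ for $m\in[1:K-1]$. We show that $B\ge B^*$.

Let $|\cE|=m\in[2:K-2]$, $\cS=\cE^c$ and $q\in\cS$. By Lemma \ref{lem:conf}, taking components embeds the relations supported on $\cE+q$ into $\bigoplus_{e\in\cE}\sZ_{\cS+e}/\sZ_\cS$. The image lies in the kernel of the sum map onto $\sZ_{[1:K]}/\sZ_\cS$. Averaging, and using $h(K)\ge B$, gives
\[
r(m+1)\le m\big(\delta(m)-\delta(m-1)\big)-\delta(m).
\]
Since $r(m+1)=m+1-B+\delta(K-1-m)$, this is
\begin{equation}
m+1-B+\delta(K-1-m)\le(m-1)\delta(m)-m\delta(m-1).\label{Im}
\end{equation}
Taking $m=b$, or using $r(2)=0$ if $b=1$, we also get
\begin{equation}
\delta(\ell)\le B-b-1+(b-1)\delta(b).\label{Ib}
\end{equation}

For $m\in[b:\ell]$ define the weight
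\[
w(m)=\frac{\Lambda-m(m-1)}{K-1-m},
\]
which is positive by the choice of $\ell$. If $j+m=K-1$, then $2\Lambda=j(j-1)+2jm+m(m-1)$. This gives
\begin{equation}
\frac{w(j)-w(j+1)}{j}=\frac{w(m)}{m(m-1)},\qquad j\in[b:\ell-1],\ m=K-1-j.\label{wid}
\end{equation}
Multiply (\ref{Im}) by $w(m)/(m(m-1))$ and sum over $m\in[b+1:\ell]$. Summation by parts turns the right side into
\[
\frac{w(\ell)}{\ell}\delta(\ell)-\frac{w(b)}{b}\delta(b)+\sum_{j=b}^{\ell-1}\frac{w(j)-w(j+1)}{j}\,\delta(j).
\]
By (\ref{wid}), the last sum cancels the $\delta$ terms on the left side. What remains is
\begin{equation}
\sum_{m=b+1}^{\ell}\frac{w(m)(m+1-B)}{m(m-1)}\le\frac{w(\ell)}{\ell}\delta(\ell)-\frac{w(b)}{b}\delta(b).\label{sum}
\end{equation}
Substitute (\ref{Ib}). With $\eta=\ell(\ell+1)-\Lambda\ge0$, we have $bw(\ell)=2\ell-\eta$, and $\ell w(b)=2(b-1)\ell+\eta$ by (\ref{Lam}). So the resulting coefficient of $\delta(b)$ is $-\eta/\ell\le0$. We conclude that
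\[
F(B)\triangleq\frac{w(\ell)}{\ell}(B-b-1)+\sum_{m=b+1}^{\ell}\frac{w(m)(B-m-1)}{m(m-1)}\ \ge\ 0.
\]

The function $F$ is strictly increasing, so it remains to check that $F(B^*)=0$. Replace $B$ by $B^*$, and replace $\delta(m)$ by $\delta^*(m)=(m-b)(m-b+1)/(2\ell)$ on $[b:\ell]$. Using (\ref{Lam}), both sides of (\ref{Im}) become $(m-b)(m+b-1)/(2\ell)$ for $m\in[b+1:\ell]$. Hence (\ref{sum}) becomes an equality. As $\delta^*(b)=0$ and $\delta^*(\ell)=B^*-b-1$, this equality says that $F(B^*)=0$. Thus $B\ge B^*$, and Lemma \ref{lem:red} completes the proof.\hfill\QED

\subsection{Proof of Theorem \ref{thm:nl}}\label{sec:nl}
Fix a qualified set $\cQ$ and write $X=X_\cQ$. For $q\in\cQ$, (\ref{corr}) and (\ref{sec}) give
\[
L_W=I(W;Z_q|X)=H(Z_q|X)-H(Z_q|X,W).
\]
Since $L_Z=L_W$, the key $Z_q$ is uniform given $X$, and is a function of $(X,W)$. It follows that $L_X\ge H(X|W)\ge H(Z_\cQ)$. For $e\notin\cQ$ we also have
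\begin{equation}
I(Z_\cQ;Z_e|X)\le I(W;Z_e|X)=0,\qquad I(X;Z_e|Z_\cQ)=0,\label{markov}
\end{equation}
where the second statement uses local encoding and the independence of $W$ from the keys.

\begin{lemma}\label{lem:couple}
For every non-empty $\cQ\subseteq[1:K]$ and $q\in\cQ$, there are jointly distributed $\hat Z_1,\dots,\hat Z_K$ such that

(i) $\hat Z_\cQ$ is distributed as $Z_\cQ$, and $\hat Z_{\cQ+e}$ is distributed as $Z_{\cQ+e}$ for each $e\notin\cQ$;

(ii) the variables $\hat Z_k$, $k\in\cQ^c+q$, are mutually independent.
\end{lemma}

{\it Proof:} We use induction on $|\cQ^c|$. If $\cQ=[1:K]$, take the keys themselves. Otherwise pick $e_0\notin\cQ$, and let $\tilde Z$ be given by the lemma for $(\cQ+e_0,e_0)$. Then $\tilde Z_{\cQ+e}$ is distributed as $Z_{\cQ+e}$ for every $e\notin\cQ$, and the $\tilde Z_e$, $e\notin\cQ$, are mutually independent.

Generate $\hat X$ from $\tilde Z_\cQ$ by the conditional law of $X$ given $Z_\cQ$. Then generate $\hat Z_\cQ$ from $\hat X$ by the conditional law of $Z_\cQ$ given $X$. Use fresh randomness in both steps, and keep $\hat Z_e=\tilde Z_e$ for $e\notin\cQ$.

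By the second part of (\ref{markov}), $(\hat X,\hat Z_e)$ is distributed as $(X,Z_e)$. By the first part, $(\hat Z_\cQ,\hat Z_e)$ is then distributed as $(Z_\cQ,Z_e)$, which gives (i). Finally, $\hat Z_q$ is uniform given $(\hat X,\hat Z_{\cQ^c})$, which gives (ii).\hfill\QED

\medskip
By (ii) and then (i),
\begin{equation}
H(Z_\cQ)\ge I(\hat Z_\cQ;\hat Z_{\cQ^c+q})\ge\sum_{k\in\cQ^c+q}I(\hat Z_\cQ;\hat Z_k)=L_W+\sum_{e\notin\cQ}I(Z_\cQ;Z_e).\label{nlkey}
\end{equation}
Let $1+g(n)$ be the average of $H(Z_\cQ)/L_W$ over $|\cQ|=n$, so that $g(1)=0$. Averaging (\ref{nlkey}) gives $g(n)\ge(K-n)\big(1+g(n)-g(n+1)\big)$. For $n\in[1:K-2]$, this is equivalent to
\[
\frac{g(n+1)}{K-n-1}\ge\frac{g(n)}{K-n}+\frac{1}{K-n-1}.
\]
Hence $\beta\ge1+g(K-m)\ge1+m\sum_{i=m}^{K-2}1/i$. The last expression is at least $1+m\ln((K-1)/m)$. Choosing $m=\lceil(K-1)/{\rm e}\rceil$ gives $K/{\rm e}-O(1)$.\hfill\QED

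\section{Conclusion}
For linear schemes, we have determined the broadcast bandwidth at minimum key storage to within $1/3$ for all $N\ge3$ and $K\ge N+2$, and exactly when qualified sets of all sizes must be served. In both settings, the savings come from dependencies among the keys that are indexed by the cycles of a complete graph.

Two questions remain. The first is the constant gap in Theorem \ref{thm:main}. Our construction has no non-zero conflicts with $|\cS|=N$, whereas Lemma \ref{lem:conf} excludes them only for $|\cS|\le N-1$. The second is the power of non-linear schemes. In the all sizes setting with $L_Z=L_W$, Theorem \ref{thm:nl} shows that bandwidth $o(K)$ would require the broadcast to depend on the keys of the excluded receivers. By the proof of Lemma \ref{lem:red}, such dependence does not help linear schemes, but we do not know whether it helps in general.

\end{document}
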